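# A Short Proof of Near Optimal Frequent Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a matrix $A\in\mathbb{R}^{n\times d}$ arrive in a stream, and we want a small matrix $S$ with $\|A^TA-S^TS\|_2\le\alpha\|A-[A]_k\|_F^2$. Huang (2019) proved that one pass suffices, using the optimal space $O(d(k+\alpha^{-1}))$ and time $O(\mathsf{nnz}(A)k+nk^3)+\tilde O(d\alpha^{-3}+dk\alpha^{-2})$. We give a short, self-contained proof of this theorem. Our algorithm keeps $2k+1$ rows and splits off a residual that annihilates one fixed Gaussian matrix. This alone forces the residual to be small, however many compressions take place. The proof needs no separate algorithm for dense matrices, no sparse subspace embedding and no row sampling. It also improves $nk^3$ to $nk^2$.

**Keywords:** Matrix Sketching, Frequent Directions, Streaming Algorithms

## 1. Introduction

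Many computations on a data matrix $A$ depend only on $A^TA$. When $A$ is too large to store, they can be run on a much shorter matrix with nearly the same Gram matrix. The *Frequent Directions* algorithm (FD) of Liberty (2013) builds such a matrix in one pass and optimal space, and its analysis takes a few lines (Liberty, 2022).

Huang (2019) showed that the same accuracy and space can be had in time $O(\mathsf{nnz}(A)k)$ plus lower order terms, and that doing better would require faster matrix multiplication. That algorithm combines three copies of FD, two sampling stages, a subspace embedding and a routine for row norms. We address the following question:

- *Does near optimal Frequent Directions have a proof almost as elementary as that of FD itself?*

### 1.1. Problem Definitions

Let $[A]_k$ be a best rank-$k$ approximation of $A$, and write $\tau=\|A-[A]_k\|_F^2$ throughout.

**Definition 1 (Covariance Sketch)** *Let $0<\alpha<1$ and $0\le k\le d$. A matrix $S$ with $d$ columns is an $(\alpha,k)$-cov-sketch of $A$ if $\|A^TA-S^TS\|_2\le\alpha\tau$.*

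An $(\alpha,1)$-cov-sketch is also an $(\alpha,0)$-cov-sketch, so we take $k\ge1$.

We use the model of Huang (2019). Each row is read once, as a list of its nonzero entries. The entries are integers of magnitude $\mathrm{poly}(nd)$, so the algorithm may use a number $M=\mathrm{poly}(nd)$ with $M\ge\max(2,\|A\|_F^2)$. Time counts arithmetic operations and Gaussian draws, and space counts stored numbers. The SVD of an $\ell\times d$ matrix costs $O(d\ell^2)$.

### 1.2. Previous Results

FD deterministically computes an $(\alpha,k)$-cov-sketch with $O(k+\alpha^{-1})$ rows, in time $O(nd(k+\alpha^{-1}))$ and space $O(d(k+\alpha^{-1}))$ (Liberty, 2013; Ghashami and Phillips, 2014). This space is optimal (Woodruff, 2014). Ghashami et al. (2016) gave a version for sparse inputs, whose leading term still depends on $\alpha^{-1}$.

The main theorem of Huang (2019, Theorem 9) removes that dependence. It gives an $(\alpha,k)$-cov-sketch with probability $0.9$, in the same space and in time
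$$O(\mathsf{nnz}(A)k+nk^3)+\tilde O(d\alpha^{-3}+dk\alpha^{-2}).$$
We know of no proof of this theorem outside Huang's work.

### 1.3. Our Contributions

1. We reprove this theorem (Theorem 4) with a single loop and a single copy of FD. Every ingredient is proved here, from linear algebra and moments of Gaussian and $\chi^2$ variables. Table 1 shows what has been removed.

2. The statement becomes slightly stronger. The term $nk^3$ drops to $nk^2$, and the time bound holds for every outcome of the random choices. Huang's theorems on dense matrices and on projection error are corollaries.

| Ingredient in Huang (2019) | In this paper |
|---|---|
| Dense algorithm, with its own residual and sampler (Theorem 7) | Not needed |
| Algorithm for residual row norms (Lemma 16) | Not needed |
| Quoted subspace embedding and its blockwise analysis (Theorem 6, Lemmas 8, 11) | One Gaussian expectation (Lemma 5) |
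| Row sampling with doubling epochs (Theorem 5, Lemma 15) | A variance bound (Lemma 3) and a telescoping sum |
| Three copies of FD, and the rank-$k$ analysis of FD | One copy, and only the case $k=0$ (Lemma 2) |
| Quoted bound for integer matrices (Lemmas 13, 14) | Kept, with its proof (Lemma 6) |

*Table 1: The two proofs compared. Numbers in the left column refer to Huang (2019).*

Several ideas are taken from Huang's proof. It too splits $A^TA$ block by block into a low-rank part and a small residual, using the same random matrix for all blocks. It too shortens the residual at a rate set by a running total, and passes the result to FD.

We make two changes. The low-rank part is fed back into the next block, which Lemma 5 shows to be harmless. The residual is shortened by Gaussian combinations of its rows, which require only its total norm.

### 1.4. Other Related Work

Our compression step is the randomized range finder, and the expectation in Lemma 5 is computed as in Halko et al. (2011, Theorem 10.5). The part we keep is a factor of the Nyström approximation of $A^TA$, which Tropp et al. (2017) study in streams. Carrying a compressed matrix from block to block is familiar from sequential least squares (Lawson and Hanson, 1974). Forming blocks by counting nonzero entries comes from Ghashami et al. (2016).

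Teng and Chu (2017) accelerate FD with sparse embeddings. Yin et al. (2026) use subspace iteration to accelerate its sliding window, persistent and distributed variants, with error measured against $\|A\|_F^2$.

### 1.5. Matrix Preliminaries and Notations

For a matrix $X$, we write $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms, $X^+$ for the pseudoinverse, and $\mathsf{nnz}(X)$ and $\mathsf{rows}(X)$ for the numbers of nonzero entries and of rows. We put
$$\mathsf{size}(X)=\mathsf{nnz}(X)+k\cdot\mathsf{rows}(X).$$
Stacking $X$ on top of $Y$ gives $[X;Y]$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. A *Gaussian* matrix or vector has independent $N(0,1)$ entries. The notation $\tilde O$ suppresses powers of $\log(nd)$.

### 1.6. Tools

We use two standard facts, both proved in Appendix A.

**Frequent Directions.** Only the most basic guarantee is needed.

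**Lemma 2 (Liberty, 2013)** *Given an integer $\ell\ge1$, FD reads the rows of a matrix $Q$ with $d$ columns, using $O(d\ell)$ space and $O(d\ell)$ amortized time per row. It maintains a matrix $C$ with at most $2\ell$ rows such that $\|Q^TQ-C^TC\|_2\le\|Q\|_F^2/\ell$.*

**Random projection.** The second fact is the usual variance bound for approximate matrix products (cf. Sarlós, 2006).

**Lemma 3** *Let $R$ be a fixed matrix, and let $Q=GR/\sqrt m$, where $G$ is Gaussian with $m\ge1$ rows. Then $\mathsf{E}[Q^TQ]=R^TR$ and $\mathsf{E}\|Q^TQ-R^TR\|_F^2\le2\|R\|_F^4/m$.*

## 2. Algorithm for Sparse Matrices

### 2.1. Overview of Our Algorithm

Fix a Gaussian matrix $\Omega$ with $2k+1$ columns. We maintain a matrix $B$ with at most $2k+1$ rows, and treat each block of the input in two steps.

1. Stack $B$ on the block to get $W$. Split $W$ into its component in the column space of $W\Omega$, which gives the new $B$, and a residual, which annihilates $\Omega$.
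2. Feed Gaussian combinations of the rows of the residual to FD. Their number is about $\alpha^{-2}$ times this block's share of the squared residual norm seen so far.

The residuals together have expected squared norm at most $2\tau$, so the crude bounds of Lemmas 2 and 3 are good enough for them. The shares sum to $O(\log M)$, so the second step is cheap.

### 2.2. Our Algorithm

Put $\beta=\alpha/700$ and $\ell=k+\lceil1/\beta\rceil$. Cut the stream into blocks $A_1,\dots,A_t$, closing a block as soon as its size is at least $d\ell$ or the stream ends.

---

**Algorithm 1**

**Input:** the blocks $A_1,\dots,A_t$, and $\alpha$, $k$, $M$.

1. Draw a Gaussian $\Omega\in\mathbb{R}^{d\times(2k+1)}$. Let $B_0$ be empty and $F_0=1/M$. Start FD with parameter $\ell$.
2. **for** $i=1$ **to** $t$ **do**
3. &emsp; $W_i=[B_{i-1};A_i]$.
4. &emsp; Compute $Z_i$, whose columns are an orthonormal basis of the column space of $W_i\Omega$.
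5. &emsp; $B_i=Z_i^TW_i$. &emsp; ▶ *The residual $R_i=(I-Z_iZ_i^T)W_i$ is never formed.*
6. &emsp; $f_i=\|W_i\|_F^2-\|B_i\|_F^2$, &ensp; $F_i=F_{i-1}+f_i$, &ensp; $m_i=\lceil f_i/(\beta^2F_i)\rceil$.
7. &emsp; **repeat** $m_i$ times: draw a new Gaussian vector $g$ and feed the row $g^TR_i/\sqrt{m_i}$ to FD.
8. **return** $S=[B_t;C]$, where $C$ is the matrix held by FD.

---

**Theorem 4** *Let $A\in\mathbb{Z}^{n\times d}$, $M\ge\max(2,\|A\|_F^2)$, $0<\alpha<1$ and $1\le k\le d$. In one pass, Algorithm 1 computes a matrix $S$ with $O(k+\alpha^{-1})$ rows such that, with probability at least $0.99$,*
$$\|A^TA-S^TS\|_2\le\alpha\|A-[A]_k\|_F^2 .$$
*It always uses $O(d(k+\alpha^{-1}))$ space and*
$$O\big(\mathsf{nnz}(A)k+nk^2+(d\alpha^{-3}+dk\alpha^{-2})\log M\big)$$
*time. Here $\log M=O(\log(nd))$ for polynomially bounded entries.*

The theorem applies to every fixed prefix of the stream, so the sketch is maintained as the rows arrive. At the end of block $i$ it is $[B_i;C]$. In the middle of a block, it is obtained by running lines 3–8 on a copy of the current state.

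### 2.3. Proof of Theorem 4

Let $Q_i$ consist of the $m_i$ rows fed to FD in iteration $i$. Put $Q=[Q_1;\cdots;Q_t]$ and $R=[R_1;\cdots;R_t]$. Since $Z_iZ_i^T$ is the orthogonal projection onto the column space of $W_i\Omega$, we have $R_i\Omega=0$ and
$$B_{i-1}^TB_{i-1}+A_i^TA_i=W_i^TW_i=B_i^TB_i+R_i^TR_i .$$
Taking traces gives $f_i=\|R_i\|_F^2$. Combining all the iterations gives
$$A^TA=B_t^TB_t+R^TR\qquad\text{and}\qquad R\Omega=0. \tag{1}$$

These two identities are enough to make $R$ small.

**Lemma 5** *Let $\Omega\in\mathbb{R}^{d\times(2k+1)}$ be Gaussian. Let $R$ be any random matrix, possibly depending on $\Omega$, with $R^TR\preceq A^TA$ and $R\Omega=0$. Then $\mathsf{E}\|R\|_F^2\le2\tau$. Moreover, if $\mathsf{rank}(A)\le2k$, then $R=0$ almost surely.*

**Proof** Fix a matrix $V$ with $d$ rows and at most $2k$ orthonormal columns, and put
$$T=A-AVV^T,\qquad H=V^T\Omega,\qquad X=I-\Omega H^+V^T .$$
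The matrix $H$ is Gaussian and has more columns than rows, so $HH^+=I$ almost surely. Hence $V^TX=0$, and so $AX=TX$. Also $RX=R$, because $R\Omega=0$. Therefore
$$\|R\|_F^2=\|RX\|_F^2\le\|AX\|_F^2=\|T-T\Omega H^+V^T\|_F^2=\|T\|_F^2+\|T\Omega H^+\|_F^2, \tag{2}$$
where the last step uses $TV=0$.

If $\mathsf{rank}(A)\le2k$, choose $V$ whose span contains the rows of $A$. Then $T=0$, and (2) gives $R=0$.

For the first claim, let $V$ hold the top $k$ right singular vectors of $A$, so that $\|T\|_F^2=\tau$. As $TV=0$, the jointly normal matrices $T\Omega$ and $H$ are uncorrelated, hence independent. For fixed $Y$ we have $\mathsf{E}\|T\Omega Y\|_F^2=\|T\|_F^2\|Y\|_F^2$. Thus (2) yields
$$\mathsf{E}\|R\|_F^2\le\tau+\tau\,\mathsf{E}\|H^+\|_F^2=\tau+\tau\,\mathsf{E}\,\mathsf{trace}\big((HH^T)^{-1}\big).$$
The $j$th diagonal entry of $(HH^T)^{-1}$ is the reciprocal of the squared distance from row $j$ of $H$ to the span of the other $k-1$ rows. This squared distance is $\chi^2$ with $(2k+1)-(k-1)=k+2$ degrees of freedom, so its reciprocal has mean $1/k$. The expected trace is therefore $1$. ■

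The next lemma justifies the initial value $F_0=1/M$. It is the only place where integrality is used, and the argument is that of Clarkson and Woodruff (2009).

**Lemma 6** *If $\mathsf{rank}(A)>2k$, then $\tau\ge1/M$.*

**Proof** Let $r=\mathsf{rank}(A)$. Up to sign, the product of the $r$ positive eigenvalues of $A^TA$ is a coefficient of its characteristic polynomial, so it is a positive integer. The largest $k$ eigenvalues are at most $M$, and the others are at most $\tau$. If $\tau<1/M$, then $1\le M^k\tau^{r-k}<M^{2k-r}<1$, a contradiction. ■

**Correctness.** By (1), $A^TA-S^TS=R^TR-C^TC$. The triangle inequality and Lemma 2 give
$$\|A^TA-S^TS\|_2\le\|R^TR-Q^TQ\|_F+\beta\|Q\|_F^2 . \tag{3}$$

Condition on $\Omega$. This fixes all $R_i$, $f_i$, $F_i$ and $m_i$, and also $\rho:=\|R\|_F^2=\sum_if_i$. Blocks with $f_i=0$ contribute nothing to $R^TR$ or $Q^TQ$. The matrices $Q_i^TQ_i-R_i^TR_i$ are now independent, and they have mean zero by Lemma 3. Hence $\mathsf{E}[\|Q\|_F^2\mid\Omega]=\rho$, and their variances add:
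$$\mathsf{E}\big[\|R^TR-Q^TQ\|_F^2\;\big|\;\Omega\big]\le\sum_{i:f_i>0}\frac{2f_i^2}{m_i}\le2\beta^2\sum_if_iF_i\le2\beta^2\rho\Big(\rho+\frac1M\Big).$$
By Lemmas 5 and 6, almost surely either $\rho=0$ or $1/M\le\tau$. In both cases the right side is at most $2\beta^2(\rho+\tau)^2$.

Now take expectations in (3), using Jensen's inequality and $\mathsf{E}\rho\le2\tau$:
$$\mathsf{E}\|A^TA-S^TS\|_2\le\mathsf{E}\big[\sqrt2\,\beta(\rho+\tau)+\beta\rho\big]\le7\beta\tau=\frac{\alpha\tau}{100}.$$
Markov's inequality proves the error bound. If $\tau=0$, the same display shows that the error is zero almost surely.

**Running time.** Let $N=\mathsf{size}(A)=\mathsf{nnz}(A)+nk$. All blocks but the last have size at least $d\ell$, so $t\le1+N/(d\ell)$. One row has size at most $2d$, each $B_i$ has size $O(dk)$, and $B_0$ is empty. Hence
$$\mathsf{size}(W_i)=O(d\ell)\qquad\text{and}\qquad\sum_i\mathsf{size}(W_i)\le N+(t-1)\cdot O(dk)=O(N). \tag{4}$$

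Lines 3–6 consist of two sparse products, Gram–Schmidt on $2k+1$ vectors of length $\mathsf{rows}(W_i)$, and two norms. They cost $O(k\cdot\mathsf{size}(W_i)+dk)$, which sums to $O(kN+dk)$. This also covers line 1.

In line 7 we evaluate $g^TR_i$ as $\big(g-Z_i(Z_i^Tg)\big)^TW_i$, in time $O(\mathsf{size}(W_i)+d)$. So each row of $Q$ costs $O(d\ell)$, including its processing by FD. To count these rows, note that $f_i/F_i=1-F_{i-1}/F_i\le\ln(F_i/F_{i-1})$, and that $F_t\le1/M+M$ by (1). Thus
$$\mathsf{rows}(Q)=\sum_im_i\le t+\beta^{-2}\ln\frac{F_t}{F_0}\le t+\beta^{-2}\ln(1+M^2).$$
Line 7 therefore costs $O(N+d\ell\alpha^{-2}\log M)$ in all. The total is $O(kN+d\ell\alpha^{-2}\log M)$, which is the stated bound.

**Space.** Only the current iteration is stored. The matrices $\Omega$ and $B_i$ take $O(dk)$ space, and FD takes $O(d\ell)$. Each of $W_i$, $W_i\Omega$, $Z_i$ and $g$ takes $O(\mathsf{size}(W_i))$, which is $O(d\ell)$ by (4). The rows of $Q$ are produced one at a time. Finally, $S$ has at most $2k+1+2\ell$ rows. This proves Theorem 4. ■

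## 3. Dense Matrices and Projection Error

We now recover Theorems 7 and 10 of Huang (2019), for inputs as in Section 1.1.

**Corollary 7** *With probability $0.99$, an $(\alpha,k)$-cov-sketch with $O(k+\alpha^{-1})$ rows can be computed in one pass, in space $O(d(k+\alpha^{-1}))$ and time $O(ndk)+\tilde O(d\alpha^{-3})$.*

**Proof** If $k\le\alpha^{-1}$, apply Theorem 4 with $\mathsf{nnz}(A)\le nd$ and $k\le d$. Otherwise ordinary FD, as stated in Section 1.2, already runs in time $O(ndk)$. ■

**Corollary 8** *Let $0<\varepsilon<1$. In one pass, space $O(dk/\varepsilon)$ and time $O(\mathsf{nnz}(A)k+nk^2)+\tilde O(dk^3\varepsilon^{-3})$, one can compute $S$ with $O(k/\varepsilon)$ rows and the following property. With probability $0.99$, the projection $P$ onto the top $k$ right singular vectors of $S$ satisfies $\|A-AP\|_F^2\le(1+\varepsilon)\tau$.*

**Proof** Apply Theorem 4 with $\alpha=\varepsilon/(2k)$. Then $\|A\Pi\|_F^2$ and $\|S\Pi\|_F^2$ differ by at most $\varepsilon\tau/2$ for every orthogonal projection $\Pi$ of rank $k$. Since $P$ maximizes the second quantity, it comes within $\varepsilon\tau$ of the maximum of the first, which is $\|A\|_F^2-\tau$. Now use $\|A-AP\|_F^2=\|A\|_F^2-\|AP\|_F^2$. ■

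## 4. On the Relation to Matrix Multiplication

In Algorithm 1, the term $\mathsf{nnz}(A)k$ comes only from the products $W_i\Omega$ and $Z_i^TW_i$. By (4), their sparse factors have $O(\mathsf{nnz}(A)+nk)$ nonzero entries in total. All other work takes time $O(\mathsf{nnz}(A)+nk^2)+\tilde O(d\alpha^{-3}+dk\alpha^{-2})$. So, as with Huang's algorithm, faster multiplication of a sparse matrix by $O(k)$ vectors gives a faster sketch.

The converse is a separate result (Huang, 2019, Theorem 18, following Musco and Woodruff, 2017). It does not depend on the algorithm and its proof is already short, so we only recall it. Given $X\in\mathbb{Z}^{n\times(d-k)}$ and $Y\in\mathbb{Z}^{n\times k}$, put $w=2\|X\|_F^2+1$ and let $A=[X,\,wY]$. Then $\tau\le\|X\|_F^2<w/2$. For any $(\alpha,k)$-cov-sketch $S$ of $A$, the upper right block of $S^TS/w$ therefore rounds to $X^TY$. If $S$ has $O(k)$ rows, computing that block takes time $O(dk^2)$.

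## 5. Conclusion

Near optimal Frequent Directions follows from one invariant: the part split off from $A^TA$ is dominated by $A^TA$ and annihilates a fixed Gaussian matrix. The invariant survives any number of compressions, so the same $2k+1$ rows of storage serve for the whole stream. What remains is small enough to be handled by a random projection and the simplest form of FD.

## Appendix A. Omitted Proofs

### A.1. Frequent Directions

**Proof of Lemma 2** Append each arriving row to $C$. When $C$ has $2\ell$ rows, compute its SVD $U\Sigma V^T$, and let $\delta$ be its $\ell$th largest squared singular value (zero if $d<\ell$). Replace $C$ by the nonzero rows of $\sqrt{\max(\Sigma^2-\delta I,0)}\,V^T$. Fewer than $\ell$ rows remain, so this $O(d\ell^2)$ step occurs at most once per $\ell$ arrivals.

The $j$th such step subtracts from $C^TC$ a positive semidefinite matrix $\Delta_j=V\min(\Sigma^2,\delta I)V^T$. It has norm at most $\delta$ and trace at least $\ell\delta$. Since $\sum_j\Delta_j=Q^TQ-C^TC$,
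$$\|Q^TQ-C^TC\|_2\le\sum_j\|\Delta_j\|_2\le\frac1\ell\sum_j\mathsf{trace}(\Delta_j)\le\frac{\|Q\|_F^2}{\ell}. \qquad ■$$

### A.2. Random projection

**Proof of Lemma 3** Let $K=R^TR$, and let $y=R^Tg$ for a Gaussian vector $g$. Then $Q^TQ$ is the average of $m$ independent copies of $yy^T$, whose mean is $K$. The variable $\|y\|^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $K$. It thus has mean $\mathsf{trace}(K)$ and variance $2\|K\|_F^2$, and
$$\mathsf{E}\|yy^T-K\|_F^2=\mathsf{E}\|y\|^4-\|K\|_F^2=\mathsf{trace}(K)^2+\|K\|_F^2\le2\|R\|_F^4 .$$
Averaging $m$ independent copies divides this by $m$. ■
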